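# A Sharp Uniqueness Threshold for the Markovian Traffic Equilibrium for Ride-Hailing with Patient Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Cheng, Yan and Jiang (2026) proved that a Markovian traffic equilibrium for ride-hailing (MTER) exists. We give a sharp condition for it to be unique on every strongly connected network when drivers are sufficiently patient. We assume that links are not hypercongested and that additional empty vehicles neither raise the matching probability nor lower the number of matches. We also assume that empty and hired vehicles share one smooth routing model and one cost per unit time. With logit order acceptance of scale $\vartheta$, the MTER is unique if $\vartheta$ times the largest fare is below an explicit constant, about $1.742$. With arbitrary fares, at most one MTER has all acceptance probabilities at or below $85\%$. For every fare above the threshold, some instance has at least three equilibria at all small discount rates. We obtain the corresponding condition for general choice models and matching elasticities. Below the threshold, the equilibrium with monotone driver participation is also unique, and Newton continuation converges if the matching functions are smooth.

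## 1. Introduction

Ride-hailing vehicles compete for road space and for passengers at the same time. A planner who uses an equilibrium model to compare fleet sizes or fares needs to know whether the model makes a single prediction. Otherwise a computed policy effect may only reflect a jump between equilibria.

Gao et al. (2026) capture both kinds of competition in one semi-Markov model, whose main theorem states that an MTER exists. They prove uniqueness only for total link masses on a directed cycle, and even there they leave open the split between empty and hired vehicles. The obstacle is that matching makes a vehicle's transition probabilities depend on the other vehicles, so the usual potential-function argument does not apply.

We strengthen existence to uniqueness of the entire equilibrium on arbitrary strongly connected networks. The result needs a small discount rate, monotone congestion and matching, and common costs and routing shocks (Assumptions 1 and 2). It also needs one inequality that links the acceptance model to the elasticity of matching. This inequality does not involve the topology, the fleet size, the slopes of the travel-time functions or the amount of routing noise. We show that whenever it is strictly reversed, uniqueness fails on some network.

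Section 2 discusses earlier work. Section 3 states the model, proves uniqueness and gives a convergent algorithm. Section 4 shows that the threshold is sharp. Section 5 treats driver participation, and Section 6 concludes.

## 2. Literature Review

We group earlier results by whether transition probabilities are exogenous, and then describe the origin of our method.

*Markovian equilibrium with exogenous transitions.* Baillon and Cominetti (2008) prove uniqueness for Markovian traffic assignment through a convex program. Yao and Zhang (2026) extend that theory to perturbed utility. Calderone and Shankar (2017) find a potential for average-reward routing games. Courcoubetis and Dimakis (2023) allow congestion-dependent holding times and prove that average rewards are unique. Li et al. (2025) use their approach for ride-hailing, with competition entering through waiting and pick-up times.

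*Markovian equilibrium with endogenous transitions.* Liu et al. (2026) obtain a potential for finite-horizon games when the aggregate marginal effect of flows on transitions vanishes. A decreasing matching probability generally violates this condition. Li et al. (2026) study a three-location discounted game with supply-dependent matching. They find robust multiplicity, and they prove uniqueness in a regime with at most one oversupplied location. Their model has no road congestion and no acceptance decision.

*Monotonicity in mean field games.* Testing each of two Bellman equations against the other population is due to Lasry and Lions (2007). Lions extended the argument to Hamiltonians that depend on the density; see Achdou and Porretta (2018), and Guéant (2015) and Cecchin et al. (2026) for finite state spaces. We divide the two tests by the respective earning rates, which parallels the logarithmic potential of Courcoubetis and Dimakis (2023).

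*Contribution to the literature.* To our knowledge, this is the first uniqueness theorem for a Markovian ride-hailing equilibrium on general networks with both road congestion and flow-dependent matching. Our condition is not Lions's. The fixed fleet and the endogenous holding times replace his constant $4$ by $4-\varepsilon$, where $\varepsilon$ bounds the matching elasticity. Section 4 shows that this change is necessary.

## 3. Model Formulation

We use the model of Gao et al. (2026). A fleet of mass $M$ moves on a network $(\mathcal N,\mathcal A)$. Let $\mathcal A_i^+$ and $\mathcal A_i^-$ be the links leaving and entering node $i$. In formulas indexed by a link $a$, its tail is $i$ and its head is $j$.

Link $a$ has travel time $t_a$, empty flow $f_a$, and hired flow $h_a^d$ bound for $d$. The corresponding masses are $x_a=t_af_a$ and $y_a^d=t_ah_a^d$. The total flow is $v_a=f_a+\sum_dh_a^d$, and the total mass is $u_a=t_av_a$.

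An empty vehicle receives an order at the end of $a$ with probability $m_a$, so orders arrive at rate $\mu_a=f_am_a$. An order at $j$ has destination $d\ne j$ with probability $n_j^d$ and pays the fare $\chi_j^d$. In equilibrium, $t_a=\mathsf t_a(u_a)$ and $m_a=\mathsf m_a(f_a)$ for given functions $\mathsf t_a$ and $\mathsf m_a$. Link $a$ *has demand* if $\mathsf m_a\not\equiv0$. A pair $(j,d)$ is an *order type* if $n_j^d>0$ and some link into $j$ has demand.

Every action carries an additive random shock. Let $G_i$ map the values of the links leaving $i$ to their expected maximum after the shocks. Let $\Gamma_j^d(\delta)$ be the expected maximum when accepting an order is worth $\delta$ and rejecting it is worth $0$. These surplus functions are convex.

**Assumption 1 (Network, costs and shocks).** The network is strongly connected, and some link has demand or some node has at least two outgoing links. Traversing $a$ costs $ct_a$ for empty and hired vehicles alike, where $c\ge0$. Shocks have mean zero and positive densities, and the surplus functions are $C^2$. The function $G_i$ is the same for empty and hired vehicles.

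In particular, $G_i\ge\max$, $\Gamma_j^d>0$, and every action has positive probability.

**Assumption 2 (Congestion and matching).** Each $\mathsf t_a$ is $C^1$ on $[0,\infty)$, with $\mathsf t_a'>0$ and $u\,\mathsf t_a'(u)<\mathsf t_a(u)$. Each $\mathsf m_a:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing. For a fixed $\varepsilon\in[0,1]$, each $f^\varepsilon\mathsf m_a(f)$ is nondecreasing.

The condition on $\mathsf t_a$ excludes hypercongestion. The number $\varepsilon$ bounds the matching elasticity, and $\varepsilon=1$ only says that more empty vehicles do not produce fewer matches. A link with demand has $\mathsf m_a>0$ everywhere. Gao et al. use linear travel times and the matching function
$$\mathsf m_a(f)=\min\{\lambda_a/f,\ 1-e^{-\gamma_a\lambda_a/f}\},\qquad \mathsf m_a(0)=1. \tag{1}$$
These satisfy Assumption 2 with $\varepsilon=1$.

*Individual vehicle decision process.* Let $\beta\ge0$ be the discount rate and $\ell_\beta(t)=\int_0^te^{-\beta s}ds$. The unknowns are empty values $\sigma_i$, hired values $\tau_i^d$, and a scalar $\omega$. Define
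$$\delta_j^d=\chi_j^d+\tau_j^d-\sigma_j,\qquad S_j=\sum_dn_j^d\,\Gamma_j^d(\delta_j^d).$$
The Bellman equations are
$$
\begin{aligned}
z_a&=-ct_a-(\omega-c)\ell_\beta(t_a)+e^{-\beta t_a}(\sigma_j+m_aS_j),\\
w_a^d&=-ct_a-(\omega-c)\ell_\beta(t_a)+e^{-\beta t_a}\tau_j^d,\\
\sigma_i&=G_i\big((z_a)_{a\in\mathcal A_i^+}\big),\qquad
\tau_i^d=G_i\big((w_a^d)_{a\in\mathcal A_i^+}\big)\ \ (i\neq d),\\
\tau_d^d&=\sigma_d,\qquad \sigma_1=0.
\end{aligned}\tag{2}
$$
For $\beta>0$, adding $(\omega-c)/\beta$ to all values gives exactly the discounted equations of Gao et al. Thus $V_i=\sigma_i+(\omega-c)/\beta$ is the discounted value of an empty vehicle at $i$. For $\beta=0$, (2) is the average-reward equation, and $\omega$ is the *earning rate* before operating costs. We use that name for every $\beta$.

*Action choice probabilities and flow conservation.* The routing probabilities are $p_a=\partial G_i/\partial z_a$ and $q_a^d=\partial G_i/\partial w_a^d$. The acceptance probabilities are $\xi_j^d=(\Gamma_j^d)'(\delta_j^d)$. For $a\in\mathcal A_i^+$ and $d\ne i$, flows satisfy
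$$
\begin{aligned}
f_a&=p_a\sum_{a'\in\mathcal A_i^-}\Big[f_{a'}-\mu_{a'}\sum_{d'}n_i^{d'}\xi_i^{d'}+h_{a'}^i\Big],\\
h_a^d&=q_a^d\sum_{a'\in\mathcal A_i^-}\big[\mu_{a'}n_i^d\xi_i^d+h_{a'}^d\big],\qquad h_a^i=0,\qquad \sum_{a'\in\mathcal A}u_{a'}=M.
\end{aligned}\tag{3}
$$

### 3.1. Equilibrium Analysis

**Definition 1.** A nonnegative mass vector $(\mathbf x,\mathbf y)$ is an MTER if (2) and (3) hold with $t_a=\mathsf t_a(u_a)$ and $m_a=\mathsf m_a(f_a)$ for all $a$.

Call $\mathbf e=(\mathbf t,\mathbf m)\in(0,\infty)^{\mathcal A}\times[0,1]^{\mathcal A}$ an *environment*. The next two propositions describe how the fleet responds to a given environment. They are proved in Appendix A.

**Proposition 1 (Smooth Response).** *Under Assumption 1, equations (2)–(3) have a unique solution for every environment, $M\geq0$ and $\beta\ge0$. Near every such point, the solution extends to a $C^1$ function of $(\mathbf e,M,\beta)$. Moreover, $\delta_j^d\le\chi_j^d$, and all $f_a>0$ if $M>0$.*

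Fix $\bar M>0$ and let $\mathcal K=\prod_a[\mathsf t_a(0),\mathsf t_a(\bar M)]\times[0,1]^{\mathcal A}$. For $M\le\bar M$, the MTER correspond one-to-one to the fixed points of
$$F_{M,\beta}:\mathcal K\to\mathcal K,\qquad F_{M,\beta}(\mathbf e)=\big(\mathsf t_a(u_a),\,\mathsf m_a(f_a)\big)_{a\in\mathcal A},$$
where $u_a$ and $f_a$ are the response to $\mathbf e$.

A tilde marks a second environment and fleet size, together with their response. Put $U_j=S_j/\omega$ and
$$B_j=\tilde S_j-S_j-\sum_dn_j^d\xi_j^d(\tilde\delta_j^d-\delta_j^d)\ge0,$$
and define $\tilde B_j$ by exchanging roles. A dot marks the derivative of the response in a direction $(\dot{\mathbf e},\dot M)$. Put
$$X_a=\frac{\dot f_a}{f_a},\qquad Y=-\frac{\dot\omega}\omega,\qquad Z_j=\frac{\dot S_j}{S_j},\qquad H_j=\frac1{S_j}\sum_dn_j^d\,(\Gamma_j^d)''(\delta_j^d)\,(\dot\delta_j^d)^2 .$$

**Proposition 2 (Exchange Inequality).** *Let Assumption 1 hold, and let $\beta=0$ and $M,\tilde M>0$.*

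*(a) We have $\omega M\ge\sum_a\mu_aS_j$. Also, $\omega>0$ if some $m_a>0$ or some node has at least two outgoing links.*

*(b) If $\omega,\tilde\omega>0$, then*
$$
\begin{aligned}
&\sum_a(\tilde v_a-v_a)(\tilde t_a-t_a)+(\tilde\omega-\omega)\Big(\frac{\tilde M}\omega-\frac M{\tilde\omega}\Big)\\
&\qquad+\sum_a\Big[(\tilde m_a-m_a)(f_a\tilde U_j-\tilde f_aU_j)+\frac{\mu_aB_j}{\tilde\omega}+\frac{\tilde\mu_a\tilde B_j}\omega\Big]\le0 .
\end{aligned}\tag{4}
$$

*(c) If $\omega>0$, then in every direction*
$$\omega\sum_a\dot v_a\dot t_a+\sum_af_aS_j\big[\dot m_a(Y+Z_j-X_a)+m_a(Y^2+H_j)\big]\le-\dot\omega\dot M,\tag{5}$$
$$M\dot\omega=-\omega\sum_av_a\dot t_a+\sum_af_aS_j\dot m_a .\tag{6}$$

Under Assumptions 1 and 2, part (a) gives $\omega>0$ at every fixed point of $F_{M,0}$. We say that an acceptance surplus $\Gamma$ satisfies condition $(\mathrm C_\varepsilon)$ at $\delta$ if
$$\varepsilon\,\Gamma'(\delta)^2<(4-\varepsilon)\,\Gamma(\delta)\,\Gamma''(\delta).\tag{$\mathrm C_\varepsilon$}$$
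For logit acceptance, $\Gamma(\delta)=\vartheta^{-1}\ln(1+o)$, where $o=e^{\vartheta\delta}$ is the odds of accepting. Then $\Gamma\Gamma''/\Gamma'^2=\ln(1+o)/o$, which decreases from $1$ to $0$. So for $\varepsilon>0$ the condition reads $\vartheta\delta<\ln o_\varepsilon$, where $o_\varepsilon$ is the positive root of $\varepsilon o=(4-\varepsilon)\ln(1+o)$. Rounded values are:

| Elasticity bound $\varepsilon$ | Threshold $\ln o_\varepsilon$ | Acceptance probability at the threshold |
|---|---|---|
| $1$ | $1.742$ | $0.851$ |
| $1/2$ | $3.088$ | $0.956$ |
| $1/4$ | $4.130$ | $0.984$ |

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\varepsilon>0$, suppose also that $\Gamma_j^d$ satisfies $(\mathrm C_\varepsilon)$ on $(-\infty,\chi_j^d]$ for every order type; for logit acceptance this means $\vartheta\chi_j^d<\ln o_\varepsilon$. Then for every $\bar M>0$ there is $\beta_0>0$ such that, for all $\beta\in[0,\beta_0]$:*

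*(i) For each $M\in[0,\bar M]$ there is exactly one MTER $(\mathbf x^*,\mathbf y^*)$, and it is Lipschitz in $M$.*

*(ii) The earning rate is strictly decreasing in $M$ on $[0,\bar M]$. If $\beta>0$, so is every value $V_i$.*

The proof rests on the linearized equilibrium conditions. Extend $\mathsf t_a$ linearly and $\mathsf m_a$ constantly to negative arguments. To allow for kinks, let $\partial\mathsf m_a(f)$ be the generalized gradient, that is, the convex hull of the limits of derivatives near $f$. It is bounded and has a closed graph. Each $\varsigma\in\partial\mathsf m_a(f)$ satisfies $\varsigma\le0$ and $-f\varsigma\le\varepsilon\,\mathsf m_a(f)$.

Given a fixed point and slopes $\varsigma_a\in\partial\mathsf m_a(f_a)$, consider
$$\dot t_a=\mathsf t_a'(u_a)\,\dot u_a,\qquad \dot m_a=\varsigma_a\dot f_a\qquad(a\in\mathcal A).\tag{7}$$
For given $\dot M$, this is a square linear system in $\dot{\mathbf e}$.

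**Lemma 1.** *Let Assumptions 1 and 2 hold, and consider a fixed point of $F_{M,0}$. If $\varepsilon>0$, suppose that $(\mathrm C_\varepsilon)$ holds at $\delta_j^d$ for every order type. Then (7) is nonsingular for every choice of slopes, and its solution for $\dot M=1$ has $\dot\omega<0$.*

*Proof.* Suppose first that $M=0$. Then $\dot u_a$ and $\dot f_a$ equal $\dot M$ times the masses and flows of a unit fleet, so (7) is nonsingular. For $\dot M=1$ it gives $\dot t_a>0$ and $\dot m_a\le0$. Since $\omega$ depends only on the environment, (6) for a unit fleet gives $\dot\omega<0$.

Now let $M>0$ and take a solution of (7). From $v_a=u_a/t_a$,
$$\dot v_a\dot t_a=\frac{\mathsf t_a'\,(t_a-u_a\mathsf t_a')}{t_a^2}\,\dot u_a^2 ,$$
which is positive unless $\dot u_a=0$.

Links without demand have $m_a=\dot m_a=0$. On a link with demand, write $\dot m_a=-\varepsilon_am_aX_a$ with $\varepsilon_a\in[0,\varepsilon]$. Its term in the second sum of (5) is $\mu_aS_j>0$ times
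$$
\begin{aligned}
&\varepsilon_aX_a(X_a-Y-Z_j)+Y^2+H_j\\
&\quad=\Big(Y-\frac{\varepsilon_a}2X_a\Big)^2+\frac{\varepsilon_a}{4-\varepsilon_a}\Big(Z_j-\frac{4-\varepsilon_a}2X_a\Big)^2+\Big(H_j-\frac{\varepsilon_a}{4-\varepsilon_a}Z_j^2\Big).
\end{aligned}\tag{8}
$$
If $\varepsilon_a=0$, this is nonnegative and $\dot m_a=0$. If $\varepsilon_a>0$, the Cauchy–Schwarz inequality and $(\mathrm C_\varepsilon)$ give
$$Z_j^2\le\frac1{S_j}\sum_dn_j^d\,\frac{(\xi_j^d)^2}{\Gamma_j^d(\delta_j^d)}\,(\dot\delta_j^d)^2\le\frac{4-\varepsilon_a}{\varepsilon_a}H_j .$$
The second inequality is strict if $Z_j\ne0$. Hence (8) is nonnegative, and it vanishes only if $Z_j=X_a=0$, which gives $\dot m_a=0$.

So every term on the left of (5) is nonnegative. If $\dot M=0$, all of them vanish, and $\dot{\mathbf e}=0$. If $\dot M=1$, then $\sum_a\dot u_a=1$, so the left side is positive and $\dot\omega<0$. $\square$

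We also use the implicit function theorem of Clarke (1983, Section 7.1). Suppose $\Phi(\mathbf e,\pi)$ is Lipschitz near a zero, and every matrix in its generalized Jacobian there has a nonsingular $\mathbf e$-block. Then the nearby zeros form the graph of a Lipschitz function $\mathbf e(\pi)$. We take $\Phi=\mathbf e-F_{M,\beta}(\mathbf e)$ and $\pi=(M,\beta)$. By the chain rule, applied row by row, each $\mathbf e$-block is the matrix of a system (7).

*Proof of Theorem 1.* Since $\delta_j^d\le\chi_j^d$, Lemma 1 applies at every fixed point with $\beta=0$.

Consider all tuples $(\beta,M,\mathbf e,\boldsymbol\varsigma)$ with $\beta\in[0,1]$, $M\in[0,\bar M]$, $\mathbf e=F_{M,\beta}(\mathbf e)$ and $\varsigma_a\in\partial\mathsf m_a(f_a)$. They form a compact set, on which the coefficients of (7) are continuous. Hence there are $\beta_0,c_0,C_0>0$ with the following property. For all tuples with $\beta\le\beta_0$, system (7) is nonsingular, and its solution for $\dot M=1$ has $\dot\omega\le-c_0$ and $|\dot\sigma_i|\le C_0$. Reduce $\beta_0$ so that $\beta_0<c_0/C_0$, and fix $\beta\le\beta_0$.

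By Clarke's theorem, the set of pairs $(M,\mathbf e)$ with $\mathbf e=F_{M,\beta}(\mathbf e)$ is locally the graph of a Lipschitz function of $M$. These local solutions stay in $\mathcal K$ for $M\in[0,\bar M]$. Indeed, their $m$-components are values of $\mathsf m_a$, so they are environments, and therefore $0\le u_a\le M$.

By compactness, the number of fixed points is finite and locally constant on $[0,\bar M]$. At $M=0$ the map is constant, so this number is one. This proves (i).

Wherever the Lipschitz branch $M\mapsto\mathbf e(M)$ is differentiable, its derivative solves (7) with $\dot M=1$ for some slopes. This is because secant slopes of $\mathsf m_a$ near $f_a$ accumulate in $\partial\mathsf m_a(f_a)$. So $d\omega/dM\le-c_0$ almost everywhere. For $\beta>0$, likewise $dV_i/dM\le C_0-c_0/\beta<0$. Integration proves (ii). $\square$

High fares need not produce high acceptance rates, because accepting an order means forgoing others. The next result, proved in Appendix A.3, places no bound on fares.

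**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $M>0$. For each order type, let $\bar\delta_j^d$ be such that $\Gamma_j^d$ satisfies $(\mathrm C_1)$ on $(-\infty,\bar\delta_j^d]$. Then for all sufficiently small $\beta\ge0$, at most one MTER has $\delta_j^d\le\bar\delta_j^d$ for all order types. In particular, with logit acceptance of any scale, at most one MTER has all acceptance probabilities at most $0.85$.*

*Multiple equilibria.* The continuum of equilibria exhibited by Gao et al. relies on hypercongestion. Discounting alone can also cause multiplicity, so a restriction on $\beta$ is needed in Theorem 1.

**Proposition 3.** *There is a network with fixed travel-time functions and fleet size such that, for every sufficiently small $\beta>0$, some logit routing scale gives at least two MTER. All hypotheses of Theorem 1 other than $\beta\le\beta_0$ hold.*

The proof is in Appendix A.4. It follows that $\beta_0$ must depend on the shock distributions.

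### 3.2. Equilibrium Computation

The proof of Theorem 1 suggests growing the fleet from zero by classical Newton continuation (Ortega and Rheinboldt 1970). Let $N_M$ be one Newton step for $\mathbf e-F_{M,\beta}(\mathbf e)=0$, followed by Euclidean projection onto $\mathcal K$.

**Algorithm 1 (Continuation in Fleet Size).** For $K=1,2,4,\dots$, run the following pass, abandoning it if a Jacobian is singular.

1. Start from $\mathbf e=(\mathsf t_a(0),\mathsf m_a(0))_a$.
2. Apply $N_{M/K},N_{2M/K},\dots,N_M$ in turn.
3. Apply $N_M$ another $K$ times.
4. Stop if $\|\mathbf e-F_{M,\beta}(\mathbf e)\|$ is below the tolerance.

**Proposition 4.** *Let the hypotheses of Theorem 1 hold, with $M\le\bar M$, $\beta\le\beta_0$, and each $\mathsf m_a$ of class $C^1$. For all large $K$, the pass is completed and ends within $2^{-K}$ of the equilibrium environment. So the algorithm stops for every positive tolerance.*

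*Proof.* The Jacobian is uniformly continuous on $[0,M]\times\mathcal K$ and has a bounded inverse along the branch $\mathbf e(\cdot)$. Projection is nonexpansive. Hence there is $\rho\in(0,1]$ such that, for every $M'\le M$, the step $N_{M'}$ is defined within distance $\rho$ of $\mathbf e(M')$ and at least halves that distance.

For large $K$, consecutive points $\mathbf e(kM/K)$ are within $\rho/2$ of each other. By induction, the $k$th iterate of Step 2 is within $\rho/2$ of $\mathbf e(kM/K)$. Step 3 then halves the error $K$ times. $\square$

The function (1) is $C^1$ when $\gamma_a\le1$.

## 4. Equilibrium Analysis on a Two-Bottleneck Network

Apart from the case of equality, condition $(\mathrm C_\varepsilon)$ cannot be weakened for any acceptance model or any positive elasticity bound.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, and let $\Gamma$ be an acceptance surplus as in Assumption 1. Suppose that a fare $\chi$ satisfies*
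$$\varepsilon\,\Gamma'(\chi)^2>(4-\varepsilon)\,\Gamma(\chi)\,\Gamma''(\chi).$$
*Then some instance satisfying Assumptions 1 and 2 has at least three MTER for every sufficiently small $\beta\ge0$. In this instance all orders have fare $\chi$ and surplus $\Gamma$, travel times are linear, and routing is logit.*

For logit acceptance and patient drivers, uniqueness therefore holds on all networks when $\vartheta\chi<\ln o_\varepsilon$, and fails on some network when $\vartheta\chi>\ln o_\varepsilon$. All three equilibria have acceptance probabilities at most $\Gamma'(\chi)$. So the bound $0.85$ in Theorem 2 cannot be raised above $o_1/(1+o_1)\approx0.851$.

The construction in Appendix B realizes the direction in which both squares in (8) vanish. The queues at two bottlenecks adjust to the earning rate. One queue controls the cost of cruising, and the other controls the value of rejecting an order. Over a range of earning rates, a larger fleet then earns more per vehicle, and this forces multiplicity.

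## 5. Extension: Endogenous Driver Pool Size

Gao et al. also consider $M_i$ potential drivers at each node $i$, who join with probability $\mathbb P_i(V_i)$. An *MTER with driver participation* is an MTER whose fleet size satisfies
$$M=\sum_iM_i\,\mathbb P_i(V_i).\tag{9}$$
They prove that one exists.

**Theorem 4.** *Let the hypotheses of Theorem 1 hold with $\bar M=\sum_iM_i$, and let $0<\beta\le\beta_0$. If each $\mathbb P_i$ is continuous and nondecreasing, there is exactly one MTER with driver participation.*

*Proof.* By Theorem 1, the right side of (9) is a continuous nonincreasing function of $M$ that maps $[0,\bar M]$ into itself. It has exactly one fixed point, and that fleet size has exactly one MTER. $\square$

## 6. Conclusions and Future Directions

Under Assumptions 1 and 2, and for patient drivers, condition $(\mathrm C_\varepsilon)$ separates uniqueness on all networks from multiplicity on some network. Below the threshold, values fall as the fleet grows, monotone participation is determinate, and continuation computes the equilibrium for smooth matching functions.

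Several questions remain. Our bound $\beta_0$ comes from compactness and is not explicit. We do not cover tolls, costs that differ between empty and hired vehicles, or equality in $(\mathrm C_\varepsilon)$. The experiments of Gao et al. use $\vartheta=10$ and fares of at least three dollars, so they lie above the threshold, and we do not decide uniqueness for those instances. Theorem 3 shows that a guarantee at such parameters must use further information about the instance.

## Appendix A. Additional Proofs in Section 3

### A.1. Proof of Proposition 1

*Positive discount rates.* The expression $\sigma_j+m_aS_j$ has nonnegative partial derivatives in the values, and they sum to one. So the discounted Bellman operator is a sup-norm contraction, as in Gao et al. This gives a unique solution of (2), with a nonsingular Jacobian in the unknowns.

Since $S_j\ge0$, and costs and $G_i$ are common to all vehicles, the operator preserves the inequalities $\tau_i^d\le\sigma_i$. Its fixed point satisfies them, so $\delta_j^d\le\chi_j^d$.

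*Existence at $\beta=0$.* Let $\mathbf e$ range over a compact set and let $\beta\in(0,1]$. Discounted values are $O(1/\beta)$, so $\omega$ is bounded. For the same reason, $1-e^{-\beta t_a}$ times any discounted value is bounded.

Since $G_i\ge\max$, there is a constant $C$ such that every link $(i,j)$ satisfies $\sigma_i\ge\sigma_j-C$, and $\tau_i^d\ge\tau_j^d-C$ for $i\ne d$. Strong connectivity and $\sigma_1=0$ then bound $\sigma$. They also bound $\tau^d$ from below, and $\tau_i^d\le\sigma_i$ bounds it from above. Every limit point as $\beta\to0$ solves (2) with $\beta=0$ and satisfies $\delta_j^d\le\chi_j^d$.

*Uniqueness and smoothness at $\beta=0$.* Write (2) as $\mathbf s=\Lambda(\mathbf s,\omega)$ and $\sigma_1=0$, where $\mathbf s=(\sigma,\tau)$. The derivative of $\Lambda$ in $\omega$ is a strictly negative vector. Its derivative in $\mathbf s$ is the transition matrix $P$ of the vehicle's state between consecutive link choices.

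All actions have positive probability, so every empty state is reachable from every state. The same holds for averages of such matrices. Suppose that
$$\Delta\mathbf s=P\Delta\mathbf s-\Delta\omega\,\mathbf b,\qquad \mathbf b>0,\qquad\Delta\sigma_1=0 .$$
Multiplying by the invariant distribution of $P$ gives $\Delta\omega=0$. Then $\Delta\mathbf s$ is constant, hence zero.

Applied to the derivatives averaged between two solutions, this proves uniqueness. Applied at one solution, it shows that the Jacobian is nonsingular. The implicit function theorem gives a local $C^1$ solution, which by uniqueness agrees with the solution on the domain.

*Flows.* For every $\beta$, (3) says that the departure rates from the states form an invariant measure of the transition matrix built from $(\mathbf p,\mathbf q,\boldsymbol\xi,\mathbf m)$. This measure is unique up to scale and positive on the empty states. The mass constraint fixes the scale. The choice probabilities are $C^1$ because the surplus functions are $C^2$, so the flows are $C^1$. $\square$

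### A.2. Proof of Proposition 2

Test the tilde values against the flows of the first response:
$$\tilde L=\sum_af_a(\tilde z_a-\tilde\sigma_i)+\sum_a\sum_{d\ne i}h_a^d(\tilde w_a^d-\tilde\tau_i^d).$$
Let $L$ be the same sum with the first response's own values. Substitute (2) with $\beta=0$. By (3) the state values telescope, except that each accepted order leaves $\tilde\sigma_j-\tilde\tau_j^d=\chi_j^d-\tilde\delta_j^d$. Hence
$$\tilde L=-\tilde\omega\sum_av_a\tilde t_a+\sum_af_a\tilde m_a\tilde S_j+\sum_a\mu_a\sum_dn_j^d\xi_j^d(\chi_j^d-\tilde\delta_j^d).\tag{10}$$

(a) When the two responses coincide, (10) becomes
$$\omega M=\sum_a\mu_a\Big[S_j+\sum_dn_j^d\xi_j^d(\chi_j^d-\delta_j^d)\Big]-L.\tag{11}$$
We have $\delta_j^d\le\chi_j^d$, and $L\le0$ because $G_i\ge\max$. If a node has at least two outgoing links, then $G_i>\max$ there, so $L<0$. Since $S_j>0$, part (a) follows.

(b) Convexity of $G_i$ gives $\tilde\sigma_i-\sigma_i\ge\sum_{a\in\mathcal A_i^+}p_a(\tilde z_a-z_a)$, and likewise for hired states. Multiplying by the departure rates and summing gives $\tilde L\le L$. By (10) and (11), this reads
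$$\tilde\omega\sum_av_a\tilde t_a\ge\omega M+\sum_a\big[f_a(\tilde m_a-m_a)\tilde S_j+\mu_aB_j\big].\tag{12}$$
Divide (12) by $\tilde\omega$, and add the same inequality with the roles exchanged. The identity
$$\sum_a(v_a\tilde t_a+\tilde v_at_a)=M+\tilde M-\sum_a(\tilde v_a-v_a)(\tilde t_a-t_a)$$
then gives (4).

(c) Suppose first that $0<m_a<1$ for all $a$. Take $(\tilde{\mathbf e},\tilde M)=(\mathbf e,M)+\alpha(\dot{\mathbf e},\dot M)$ for small $|\alpha|$. Both $B_j$ and $\tilde B_j$ equal $\frac12\alpha^2S_jH_j+o(\alpha^2)$. Also,
$$f_a\tilde U_j-\tilde f_aU_j=\alpha f_aU_j(Y+Z_j-X_a)+o(\alpha),$$
$$(\tilde\omega-\omega)\Big(\frac{\tilde M}\omega-\frac M{\tilde\omega}\Big)=\alpha^2\Big(\frac{\dot\omega\dot M}\omega+MY^2\Big)+o(\alpha^2).$$
Multiply (4) by $\omega/\alpha^2$ and let $\alpha\to0$. Using $\omega MY^2\ge\sum_a\mu_aS_jY^2$ from (a) gives (5).

The two sides of (12) agree at $\alpha=0$, and the inequality holds for both signs of $\alpha$. So their derivatives agree, which is (6). By Proposition 1, both formulas extend by continuity to environments with some $m_a\in\{0,1\}$. $\square$

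### A.3. Proof of Theorem 2

First let $\beta=0$, and take two equilibria satisfying the bounds. Put $r=\sqrt{\omega/\tilde\omega}$, $W_j=\sqrt{U_j\tilde U_j}$, $D_j=(\sqrt{\tilde U_j}-\sqrt{U_j})^2$ and $\underline\mu_a=\min\{\mu_a,\tilde\mu_a\}$.

Since $M=\tilde M$, the second term of (4) equals $M(r-1/r)^2$. Proposition 2(a) and the Cauchy–Schwarz inequality give $M\ge\sum_a\underline\mu_aW_j$. Therefore
$$\sum_a(\tilde v_a-v_a)(\tilde t_a-t_a)+\sum_aR_a+\sum_a\underline\mu_aE_j\le0,\tag{13}$$
where the last two sums run over links with demand, and
$$R_a=(\tilde m_a-m_a)(f_a\tilde U_j-\tilde f_aU_j)+\underline\mu_aD_j,$$
$$E_j=\frac{B_j}{\tilde\omega}+\frac{\tilde B_j}\omega+\Big(r-\frac1r\Big)^2W_j-D_j .$$
We show that every term of (13) is nonnegative.

*Congestion terms.* Both $\mathsf t_a(u)$ and $u/\mathsf t_a(u)$ are strictly increasing. So each term of the first sum is nonnegative, and it vanishes only if $t_a=\tilde t_a$.

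*Matching terms.* By symmetry, assume $\tilde f_a=\rho f_a$ with $\rho\ge1$. Assumption 2 gives $\underline\mu_a=\mu_a$ and $0\le m_a-\tilde m_a\le m_a(1-1/\rho)$. Moreover,
$$(1-1/\rho)(\tilde U_j-\rho U_j)=\tilde U_j+U_j-\tilde U_j/\rho-\rho U_j\le D_j .$$
Hence $(m_a-\tilde m_a)f_a(\tilde U_j-\rho U_j)\le\mu_aD_j$, that is, $R_a\ge0$.

*Acceptance terms.* Condition $(\mathrm C_1)$ says that $(\Gamma_j^d)^{2/3}$ has a positive second derivative. The function $S_j^{2/3}$ is a weighted $\ell_{3/2}$ norm of these positive functions. So it is strictly convex in the coordinates with $n_j^d>0$, on the set where $\delta_j^d\le\bar\delta_j^d$. Its tangent inequality gives
$$B_j\ge\tilde S_j-\tfrac32S_j^{1/3}\tilde S_j^{2/3}+\tfrac12S_j,$$
and this is strict if $S_j\ne\tilde S_j$. The symmetric bound holds for $\tilde B_j$.

Put $k=(\tilde S_j/S_j)^{1/6}$, so that $D_j/W_j=rk^3+r^{-1}k^{-3}-2$. Then
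$$
\begin{aligned}
\frac{E_j}{W_j}&\ge r\Big(k^3-\frac{3k}2+\frac1{2k^3}\Big)+\frac1r\Big(\frac1{k^3}-\frac3{2k}+\frac{k^3}2\Big)+r^2+\frac1{r^2}-rk^3-\frac1{rk^3}\\
&=\frac12\Big(2r^2+\frac{k^3}r-3rk\Big)+\frac12\Big(\frac2{r^2}+\frac r{k^3}-\frac3{rk}\Big).
\end{aligned}
$$
Both brackets are nonnegative by the three-term arithmetic–geometric mean inequality, and they vanish only if $r=k$. So $E_j\ge0$, and $E_j=0$ forces $k=r=1$.

All terms of (13) therefore vanish. Hence $\mathbf t=\tilde{\mathbf t}$, and $U_j=\tilde U_j$ at the head of every link with demand. Now $R_a=0$ gives $(\tilde m_a-m_a)(f_a-\tilde f_a)=0$, so $m_a=\tilde m_a$. The environments coincide, and so do the equilibria.

Finally, suppose that two distinct equilibria satisfy the bounds for each term of a sequence $\beta\to0$. Along a subsequence, both environments converge to fixed points of $F_{M,0}$ that satisfy the bounds. These limits coincide by the first part. Assumption 2 also holds with $\varepsilon=1$, so Lemma 1 applies at the limit. Clarke's theorem then allows only one nearby fixed point for each small $\beta$, a contradiction. $\square$

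### A.4. Proof of Proposition 3

Take two parallel links from node 1 to node 2, each with $\mathsf t(u)=1+u$, and one return link with $\mathsf t(u)=5+3u/7$. There are no passengers, $c=1$, and $M=44/3$.

The masses $(1,2,35/3)$ give times $(2,3,10)$ and balanced flows $(1/2,2/3,7/6)$. They form an MTER if $\vartheta\Delta=\ln(4/3)$, where
$$\Delta=-1-(e^{-2\beta}-e^{-3\beta})V_2$$
is the value of the slower parallel link minus that of the faster one.

As $\vartheta\to0$, the expected maximum shock diverges, so $V_2\to\infty$ and $\Delta<0$. As $\vartheta\to\infty$, the values converge to those of the deterministic problem. There, always taking the link of time $t$ has discounted cost
$$\frac{t+10e^{-\beta t}}{1-e^{-\beta(t+10)}}=\frac1\beta+\frac{t^2+100}{2(t+10)}+O(\beta).$$
Since $109/26<104/24$, the slower link is strictly better for small $\beta>0$, because it postpones later costs. So $\vartheta\Delta\to\infty$. By continuity, some $\vartheta$ gives $\vartheta\Delta=\ln(4/3)$. Exchanging the parallel links gives a second MTER. $\square$

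## Appendix B. Proofs in Section 4

*Proof of Theorem 3.* Put
$$b=\frac{\Gamma(\chi)}6,\qquad \xi_0=\Gamma'(\chi)\in(0,1),\qquad\kappa=\frac{4-\varepsilon}\varepsilon\ge3,\qquad\varrho=\frac{\Gamma(\chi)\Gamma''(\chi)}{\xi_0^2}.$$
The hypothesis says that $\varrho\kappa<1$. Let $r_2=6b\kappa/\xi_0>b$ and $r_1=r_2-3b(\kappa-1)>0$. Choose $s\in(0,1)$ with
$$(r_1+r_2)s<3b\kappa(1-\varrho\kappa),\tag{14}$$
and put $C_1=1-s$ and $C_2=1-\xi_0/2+s$.

*The network.* There are four main nodes and a small parameter $\eta>0$. Routing is logit with scale $1/\eta$.

| Element | Travel time | Demand |
|---|---|---|
| Bottleneck $(1,2)$ | $\eta+u/C_1$ | none |
| Bottleneck $(3,1)$ | $\eta+u/C_2$ | none |
| Link $(2,3)$ | $b+\eta u$ | $\mathsf m(f)=\min\{1,\frac12f^{-\varepsilon}\}$, destination 4 |
| Links $(3,4)$ and $(4,1)$ | $b/2+\eta u$ each | none |
| Corridor 1, from 1 to 2 | free-flow time $r_1+b$ | yield $r_1$ |
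| Corridor 2, from 1 to 3 | free-flow time $r_2-b$ | yield $r_2$ |

A *corridor* with free-flow time $T$ and yield $r$ is a path of $2N$ links through new nodes, where $N=\lceil r/\Gamma(\chi)\rceil$. Each link has travel time $T/(2N)+\eta u$. Each odd-numbered link has the constant matching probability $r/(N\Gamma(\chi))$, and its passengers travel to the end of the next link. The even-numbered links have no demand.

Accepting a corridor order does not change the vehicle's path, so these orders have $\delta=\chi$. An empty vehicle therefore collects expected surplus $r$ along the corridor. Assumptions 1 and 2 hold. Steps 1–3 take $\beta=0$.

*Step 1: Fleet size at a given earning rate.* Fix $\nu<1$ close to $1$, and put
$$\theta_1=b+r_1(1-\nu),\qquad\theta_2=b-r_2(1-\nu)>0 .$$
Consider any sequence of equilibria with $\eta\to0$, bounded $M$, and $\omega=1/\nu$. Flows and times are bounded, and values are bounded as in Appendix A.1. Pass to a convergent subsequence.

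In the limit, each $G_i$ becomes a maximum, and only maximizing actions carry flow. A bottleneck satisfies $t(1-v/C)=\eta$. So its limiting flow is at most $C$, with equality if its limiting time is positive.

Every cycle has positive limiting time. Hence hired vehicles follow shortest paths, and those bound for node 4 use only the link $(3,4)$. In particular, $\nu\tau_3^4=-b$.

Write $\pi_i=\nu\sigma_i$, $\delta=\delta_3^4$, and $f$ for the empty flow on $(2,3)$. The limiting Bellman equations are
$$0=\max\{\pi_2-t_{12},\ \pi_2-\theta_1,\ \pi_3+\theta_2\},\qquad\pi_3=-\min\{t_{31},b\},$$
$$\nu\,\mathsf m(f)\,\Gamma(\delta)=b+\pi_2-\pi_3,\qquad\delta=\chi-(b+\pi_3)/\nu .$$
Thus $\pi_2\le\theta_1$ and $-b\le\pi_3\le-\theta_2$. It follows that $\delta=\chi+O(1-\nu)$ and $\mathsf m(f)\le\frac12+O(1-\nu)$, with constants independent of the sequence.

For $\nu$ close to $1$ this forces $f>C_1$. So corridor 1 is used, and $\pi_2=\theta_1$. Then $f=1+O(1-\nu)$, and the accepted flow $A=f\,\mathsf m(f)\,\Gamma'(\delta)$ equals $\xi_0/2+O(1-\nu)$.

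Since $t_{12}\ge\theta_1>0$ and $t_{31}\ge\theta_2>0$, both bottlenecks run at capacity. Since $f-A<C_2$, corridor 2 is used, and $\pi_3=-\theta_2>-b$. Hence no empty vehicle takes $(3,4)$, and $t_{12}=\theta_1$ and $t_{31}=\theta_2$.

The limit is now determined:
$$\delta=\chi-r_2\frac{1-\nu}\nu,\qquad\frac\nu2f^{-\varepsilon}\,\Gamma(\delta)=b+\theta_1+\theta_2,\qquad A=\tfrac12f^{1-\varepsilon}\,\Gamma'(\delta).\tag{15}$$
So along the whole sequence, $M$ converges to
$$\mathcal M(\nu)=C_1\theta_1+C_2\theta_2+b(f+A)+(r_1+b)(f-C_1)+(r_2-b)(C_2-f+A).$$

*Step 2: The function $\mathcal M$ decreases near $1$.* Equations (15) define $C^1$ functions of $\nu$ near $1$. At $\nu=1$ we have $f=1$, and differentiation gives
$$\delta'=r_2,\qquad f'=\frac2\varepsilon,\qquad r_2A'=3b\kappa\Big(\frac{2(1-\varepsilon)}\varepsilon+\varrho\kappa\Big).$$
Also, $C_2r_2-C_1r_1=-3b+(r_1+r_2)s$ and $3b+r_1-r_2=3b(2-\kappa)$. Therefore
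$$
\begin{aligned}
\mathcal M'(1)&=(C_2r_2-C_1r_1)+(3b+r_1-r_2)f'+r_2A'\\
&=3b\kappa(\varrho\kappa-1)+(r_1+r_2)s,
\end{aligned}
$$
which is negative by (14). Choose $\nu_1<\nu_2<1$ close to $1$, and $M^\circ$ with $\mathcal M(\nu_1)>M^\circ>\mathcal M(\nu_2)>0$. Put $\omega_k=1/\nu_k$, so that $\omega_1>\omega_2>1$.

*Step 3: Small and large fleets.* At $M=0$, sum the inequalities $\sigma_i\ge z_a$ around the cycle formed by corridor 2 and $(3,1)$. This gives $\omega\ge r_2/(r_2-b+\eta)$. For small $\eta$ this exceeds $\omega_1$, because $\theta_2>0$ at $\nu_1$.

Now take $M=\bar M$. Let $v^{(k)}$ be the total flow on corridor $k$. Convexity gives $\Gamma(\delta)+\Gamma'(\delta)(\chi-\delta)\le\Gamma(\chi)=6b$. Logit routing with at most three outgoing links gives $-L\le\eta\ln3\sum_av_a$. So (11) yields
$$\omega\bar M\le6bf\,\mathsf m(f)+r_1v^{(1)}+r_2v^{(2)}+O(\eta).$$
Flow balance gives $v^{(1)}\ge f-C_1$ and $v_{34}=v_{41}\ge f+v^{(2)}-C_2$. Counting only free-flow times, and using $C_1+C_2<2$,
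$$\bar M\ge r_1v^{(1)}+r_2v^{(2)}+3bf-2b .$$
Since $f(2\mathsf m(f)-1)\le1$, subtraction gives $(\omega-1)\bar M\le5b+O(\eta)$. Fix $\bar M>M^\circ$ with $1+5b/\bar M<\omega_2$. Then $\omega<\omega_2$ at $M=\bar M$ for small $\eta$.

*Step 4: Three equilibria.* Work in the strip $[0,\bar M]\times\mathbb R$ of pairs $(M,\omega)$. By Steps 1–3, we can fix $\eta$ so small that no fixed point of $F_{M,0}$ has its pair in the closed set
$$
\begin{aligned}
\mathcal Z={}&\{M=0,\ \omega\le\omega_1\}\cup\{M\le M^\circ,\ \omega=\omega_1\}\\
&\cup\{M\ge M^\circ,\ \omega=\omega_2\}\cup\{M=\bar M,\ \omega\ge\omega_2\}.
\end{aligned}
$$
By compactness and Proposition 1, the same holds for $F_{M,\beta}$ for all small $\beta$.

Browder (1960) proved the following. If $\mathcal K\subset\mathbb R^n$ is nonempty, compact and convex, and $F:[0,\bar M]\times\mathcal K\to\mathcal K$ is continuous, then $\{(M,\mathbf e):F(M,\mathbf e)=\mathbf e\}$ has a connected subset that projects onto $[0,\bar M]$.

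The image $\mathcal C$ of that subset in the strip is connected, meets both sides, and avoids $\mathcal Z$. Consider the three relatively open sets
$$\{M<M^\circ,\ \omega>\omega_1\},\qquad\{\omega>\omega_1\}\cup\{M>M^\circ,\ \omega>\omega_2\},\qquad\{M>M^\circ,\ \omega<\omega_2\}.$$
Each contains the points of $\mathcal C$ on one side of the strip and none on the other. So $\mathcal C$ meets the relative boundary of each.

Outside $\mathcal Z$, these boundaries lie on the line $M=M^\circ$. They have $\omega>\omega_1$, $\omega_2<\omega<\omega_1$ and $\omega<\omega_2$, respectively. Hence fleet size $M^\circ$ has three MTER with different earning rates. $\square$
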